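# THE LIMITS OF ALMOST EVERYWHERE CONVERGENCE FOR HIERARCHICAL FIXED-POINT PROBLEMS WITH MARKOV DATA

Claude

*Autonomous unpublished manuscript*

**Abstract:** Maingé and Moudafi proved norm convergence of a viscosity method that combines two nonexpansive mappings $T,P$ and a $\varrho$-contraction $C$. We ask whether the convergence holds almost everywhere when $T,P$ are Markov operators on $L^2$ of a probability space and $|Cx-Cy|\le\varrho U|x-y|$ for a Markov operator $U$. If $T$ satisfies their error bound and the parameters are admissible powers of $n$, the answer is yes whenever the decreasing rearrangement of $C0$ is integrable against $s^{-\varrho}$. This is automatic for $\varrho<1/2$. For every square-integrable rearrangement violating this condition, each method that converges in measure to the viscosity solution, with iterates continuous in $P$, diverges almost everywhere on some instance. Thus $1/2$ is the exact threshold. Without the error bound, we use a Nikodym set to show that their method diverges almost everywhere for every admissible choice of parameters, even when $T,P$ are rotations of the circle and $C$ is constantly equal to an indicator function.

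**Key words:** *viscosity method, hierarchical fixed point, almost everywhere convergence, Markov operator, Nikodym set*

**Mathematics Subject Classification:** *47H09, 47J25, 47A35, 37A30*

## 1 Introduction

When an iterative method runs in a space of functions, convergence in norm leaves open whether the values computed at a given state ever settle down. For ergodic averages, this is the gap between the theorems of von Neumann and Birkhoff. We study the same gap for the hierarchical fixed-point problem

$$\text{find }\tilde x\in Fix(T)\quad\text{such that}\quad\langle\tilde x-P\tilde x,x-\tilde x\rangle\ge0\quad\forall x\in Fix(T),\tag{1.1}$$

where $T$ and $P$ are nonexpansive on a real Hilbert space $\mathcal H$. Its solution set $S$ is assumed nonempty. Given a $\varrho$-contraction $C$, Maingé and Moudafi [15] introduced the scheme

$$x_{n+1}=\lambda_nCx_n+(1-\lambda_n)\big(\alpha_nPx_n+(1-\alpha_n)Tx_n\big).\tag{1.2}$$

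For everywhere defined mappings, their Theorem 3.3 reads as follows. Suppose that the parameters satisfy the conditions (P1)–(P4) recalled in Section 3, that $(x_n)$ is bounded, and that for some $\kappa,\theta>0$

$$\|x-Tx\|\ge\kappa\,\mathrm{dist}(x,Fix(T))^\theta\quad\forall x\in\mathcal H.\tag{1.3}$$

Then $(x_n)$ converges in norm to the *viscosity solution* $\bar x$, the fixed point of $proj_S\circ C$.

From now on, $\mathcal H=L^2(\Omega,\mu)$ for a probability measure $\mu$. A *Markov operator* is a positive linear operator on $L^1$ that fixes constants and preserves integrals. It is nonexpansive on every $L^p$. We take $\varrho\in(0,1)$ and consider contractions such that

$$|Cx-Cy|\le\varrho\,U|x-y|\quad\forall x,y\in\mathcal H\tag{1.4}$$

for some Markov operator $U$. We put $f=C0$ and write $h^*$ for the decreasing rearrangement of $|h|$ on $(0,1)$.

Our purpose is to determine how far the conclusion of [15] can be strengthened for Markov $T$ and $P$. The answer has three parts.

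1. Under (1.3) and (1.4), with admissible power parameters, (1.2) converges almost everywhere provided that
$$\int_0^1f^*(s)\,s^{-\varrho}\,ds<\infty.\tag{1.5}$$
This holds for every $f\in L^2$ when $\varrho<1/2$ (Theorem 3.2).

2. No weaker condition on $f^*$ suffices, even when all the hypotheses of [15] hold. The obstruction applies to every method whose iterates are continuous in $P$ and converge in measure to $\bar x$. In particular, no such method converges almost everywhere for all data when $\varrho\ge1/2$ (Theorem 3.4 and Corollary 3.5).

3. For Markov $T,P$, the error bound is not needed for norm convergence, but it cannot be dropped from the pointwise result. If $T,P$ generate a free measure-preserving action of $\mathbb Z^2$ on a standard probability space, then for any parameters satisfying (P1)–(P4) and a generic indicator anchor, the iterates have lower limit $0$ and upper limit $1$ almost everywhere (Theorem 3.7).

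For $\alpha_n\equiv0$, (1.2) is the viscosity method of [16], and for constant $C$ it further reduces to Halpern's method. Later work on the hierarchical version includes the failure of joint convergence of the implicit two-parameter net [5] and convergence rates in finite dimension [18]. These results concern the norm, and we know of no earlier pointwise result for the hierarchical scheme. Pointwise theorems for Halpern-type averages of a single nonlinear operator go back to Lin and Wittmann [14, 19].

The closest precedent for the first two parts concerns fractional ergodic means. With $\alpha_n\equiv0$, $Cx=(1-\varrho)x_0+\varrho Tx$ and $\lambda_n=1/(n+2-\varrho)$, the iterates are the Cesàro means of order $1-\varrho$. For measure-preserving transformations, Broise, Déniel and Derriennic [4] proved their almost everywhere convergence under the Lorentz condition (1.5), and Déniel [8] showed that they can diverge in $L^{1/(1-\varrho)}$. That divergence belongs to one summation rule, since ordinary ergodic averages converge almost everywhere to the same limit. In Theorem 3.4 a change of method does not help.

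The behavior in the third part is called strong sweeping out, and [1] gives classical instances of it. Zygmund observed that Nikodym's set [17] prevents differentiation of integrals by arbitrary rectangles (see [10]). Here we show that the conditions of [15] force the required family of directions to appear in (1.2).

## 2 Preliminaries

We begin with three examples of the data under consideration.

**Example 2.1 (Information constraints).** If $T$ is a conditional expectation, then $Fix(T)$ consists of the functions measurable for a given $\sigma$-algebra. Condition (1.3) holds with $\kappa=\theta=1$.

**Example 2.2 (Discounted dynamic programming).** The evaluation operator $Cx=f+\varrho Ux$ satisfies (1.4). So does the optimal stopping operator $Cx=\max\{h,\varrho Ux\}$, where $h\in\mathcal H$.

**Example 2.3 (Rotations).** On $\mathbb R/\mathbb Z$, let $Tx(\omega)=x(\omega+\sqrt2)$ and $Px(\omega)=x(\omega+\sqrt3)$. These Markov operators come from a free action of $\mathbb Z^2$, and their fixed points are the constants.

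We shall use the mean ergodic theorem and Hopf's pointwise and maximal ergodic theorems in the following form (see [13]).

**Lemma 2.4.** *Let $V$ be a Markov operator and $h\in L^1$. The means $N^{-1}\sum_{j<N}V^jh$ converge almost everywhere to $E_Vh$, where $E_V$ is a Markov operator. On $\mathcal H$ they also converge in norm, $E_V$ is the orthogonal projection onto $Fix(V)$, and $\ker E_V$ is the closure of the range of $I-V$. If $h\ge0$ and $M_Vh$ denotes the supremum of the means, then*

$$c\,\mu(M_Vh>c)\le\int_{\{M_Vh>c\}}h\,d\mu\qquad(c>0).$$

Let $\Gamma\phi(s)=s^{-1}\int_0^s\phi$ be Hardy's operator, which is bounded on $L^2(0,1)$. By induction,

$$\Gamma^{k+1}\phi(s)=\frac1s\int_0^s\phi(r)\frac{\log^k(s/r)}{k!}\,dr.$$

Hence, for $\phi\ge0$,

$$\sum_{k\ge0}\varrho^k\Gamma^{k+1}\phi(s)=s^{\varrho-1}\int_0^s\phi(r)r^{-\varrho}\,dr.\tag{2.1}$$

The next two lemmas are standard.

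**Lemma 2.5.** *If $V,V'$ are Markov operators and $0\le h\in\mathcal H$, then $(M_VV'h)^*\le\Gamma h^*$.*

*Proof.* Let $F=\{M_VV'h>c\}$. The adjoint of $V'$ maps $1_F$ to a function with values in $[0,1]$ and integral $\mu(F)$. Therefore

$$c\mu(F)\le\int_FV'h\,d\mu\le\int_0^{\mu(F)}h^*.$$

If $(M_VV'h)^*(s)>c$, then $\mu(F)>s$, and so $c\le\Gamma h^*(\mu(F))\le\Gamma h^*(s)$. □

**Lemma 2.6.** *i) Let $u_n\ge0$, $c,c'>0$ and $0<\beta<1$. If $u_{n+1}\le(1-cn^{-\beta})u_n+c'n^{-p}$ for large $n$, then $u_n=O(n^{\beta-p})$.*

*ii) If $e_n\to0$ in $\mathcal H$ and $\sum_n(\|e_n\|+\|e_{n+1}\|)\|e_{n+1}-e_n\|<\infty$, then $e_n\to0$ almost everywhere.*

*Proof.* i) For large $n$ we have $(n+1)^{\beta-p}\ge n^{\beta-p}-\frac c2n^{-p}$. Thus the bound $u_n\le Kn^{\beta-p}$ propagates by induction when $K\ge2c'/c$.

ii) By the Cauchy–Schwarz inequality, $\sum_n|e_{n+1}^2-e_n^2|$ is integrable. So $e_n^2$ converges almost everywhere, and the limit must be $0$. □

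Nikodym's theorem [17] states that a square contains a set $\mathcal N$ of full measure such that each point of $\mathcal N$ lies on a line containing no other point of $\mathcal N$. We need a thickened version. Lebesgue measure is denoted by $|\cdot|$, and for $b>1$ we put

$$\Sigma_m=\{(r,rm):1\le r\le b\}.$$

**Lemma 2.7.** *Given $b>1$ and $K>0$, there are bounded open sets $O,W\subset\mathbb R^2$ with $|W|>K|O|$, and a number $\eta>0$, with the following property. For each $z\in W$ there is $m\in[-1,1]$ such that the closed $\eta$-neighborhood of $z+\Sigma_m$ lies in $O$.*

*Proof.* Take $\mathcal N$ in $\Delta=(-2b,2b)^2$. Choose an open set $O$ with $\Delta\setminus\mathcal N\subset O\subset\Delta$ and $|O|<b^2/K$. Each $z\in\mathcal N\cap(-b,b)^2$ has a direction $v$ of the form $(1,m)$ or $(m,1)$, with $|m|\le1$, such that $z+[1,b]v\subset O$.

For each of the two forms, consider the open set of $z\in(-b,b)^2$ for which some such segment is at distance greater than $\eta$ from the complement of $O$. As $\eta\downarrow0$, the measure of the union of these two sets tends to $4b^2$. For small $\eta$, one of them therefore has measure greater than $b^2$. Call it $W$, and exchange the coordinates if necessary. □

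**Remark 2.1.** Let $T,Q$ be Markov operators, let $E=E_T$, and let $Px=Qx+g$ with $g\in\mathcal H$ and $Eg=0$. Then (1.1) means $x=EQx$. This equation gives $\|Qx\|\le\|x\|=\|EQx\|$, and hence $Qx=EQx=x$. Consequently,

$$S=Fix(EQE)=Fix(T)\cap Fix(Q).$$

The mapping $P$ need not have a fixed point, as the case $Q=I$, $g\neq0$ shows.

## 3 The Main Results

The conditions of [15] on $(\alpha_n),(\lambda_n)\subset(0,1)$ are

$$\text{(P1)}:\ \lambda_n=o(\alpha_n);\qquad\text{(P2)}:\ \sum\lambda_n=\infty;$$

$$\text{(P3)}:\ \frac{\alpha_n-\alpha_{n-1}}{\alpha_n^2\lambda_n}\to0,\quad\frac{\lambda_n-\lambda_{n-1}}{\alpha_n\lambda_n}\to0;\qquad\text{(P4)}:\ \alpha_n^{1+1/\theta}=o(\lambda_n).$$

If $T,P$ are Markov, then $\|x_n\|\le\max\{\|x_0\|,\|f\|/(1-\varrho)\}$, and $P\bar x=\bar x$ by Remark 2.1. The proof of [15, Theorem 3.3] uses (1.3) only to estimate a scalar product with $P\bar x-\bar x$. For Markov $T,P$, it thus gives norm convergence under (P1)–(P4) with or without (1.3).

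For linear $T\ne I$, homogeneity forces $\theta=1$ in (1.3). The power sequences satisfying (P1)–(P4) with $\theta=1$ are

$$\alpha_n=(n+2)^{-\gamma},\qquad\lambda_n=(n+2)^{-\beta},\qquad0<\gamma<\beta<\min\{2\gamma,1-\gamma\}.\tag{3.1}$$

We first show that the error bound reduces (1.2), pointwise, to a one-parameter family. In the setting of Remark 2.1, put $V=EQE$, $t_n=(1-\lambda_n)\alpha_n/\lambda_n$ and

$$R_t=\big(I+t(I-V)\big)^{-1}E=\sum_{j\ge0}\frac{t^j}{(1+t)^{j+1}}V^jE.$$

Each $R_t$ is Markov. Let $y_n$ be the fixed point of $R_{t_n}\circ C$.

**Lemma 3.1.** *Let $T,P$ be as in Remark 2.1. Assume (1.3) with $\theta=1$, and (3.1). Then $x_n-y_n\to0$ in norm and almost everywhere.*

*Proof.* Write $A=I-T$, $B=I-Q$, $G=I-C$ and $r_n=(1-\alpha_n)/\alpha_n$. The mapping

$$\Psi_n(x)=t_n^{-1}Gx+Bx+r_nAx-g$$

is strongly monotone with modulus $(1-\varrho)/t_n$. Its zero $z_n$ is the fixed point of the $n$th step of (1.2). We have $t_n\asymp n^{\beta-\gamma}$ and $r_n\asymp n^\gamma$, and both $t_{n+1}/t_n$ and $r_{n+1}/r_n$ equal $1+O(1/n)$.

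By definition, $\|y_n\|\le\|f\|/(1-\varrho)$, $Ay_n=0$ and $E\Psi_n(y_n)=0$. So $(\Psi_n(y_n))$ is a bounded sequence in $\ker E$. By (1.3) and Lemma 2.4, $A$ restricts to an isomorphism of $\ker E$. We can therefore solve $r_nAw_n=-\Psi_n(y_n)$ with $\|w_n\|=O(1/r_n)$. Then

$$\Psi_n(y_n+w_n)=t_n^{-1}\big(G(y_n+w_n)-Gy_n\big)+Bw_n$$

has norm $O(1/r_n)$, and strong monotonicity gives

$$\|z_n-y_n\|=O(t_n/r_n)=O(n^{\beta-2\gamma}).\tag{3.2}$$

In particular $(z_n)$ is bounded, and $\Psi_n(z_n)=0$ yields $\|Az_n\|=O(1/r_n)$.

Next, put $d=z_{n+1}-z_n$ and $d'=(I-E)d$. We have

$$\Psi_{n+1}(z_{n+1})-\Psi_{n+1}(z_n)=(t_n^{-1}-t_{n+1}^{-1})Gz_n+(r_n-r_{n+1})Az_n.$$

Take the scalar product with $d$. Since $\langle Az_n,d\rangle=\langle Az_n,d'\rangle$ and $\langle Ad,d\rangle\ge\frac12\|Ad\|^2\ge\frac{\kappa^2}2\|d'\|^2$, there is a constant $c$ such that

$$\frac{1-\varrho}{t_{n+1}}\|d\|^2+\frac{\kappa^2r_{n+1}}2\|d'\|^2\le\frac c{nt_{n+1}}\|d\|+\frac cn\|d'\|.$$

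Completing the square in $\|d'\|$ gives

$$(1-\varrho)\|d\|^2\le\frac cn\|d\|+\frac{c^2t_{n+1}}{2\kappa^2r_{n+1}n^2}.$$

Thus $\|z_{n+1}-z_n\|=O(1/n)$. The same computation for the equations $E\Psi_n(y_n)=0$ has no terms involving $A$, and gives $\|y_{n+1}-y_n\|=O(1/n)$. As $\beta<2\gamma$, (3.2) and Lemma 2.6 ii) show that $z_n-y_n\to0$ almost everywhere.

Finally, the $n$th step of (1.2) contracts by the factor $1-(1-\varrho)\lambda_n$, so

$$\|x_{n+1}-z_{n+1}\|\le(1-(1-\varrho)\lambda_n)\|x_n-z_n\|+O(1/n).$$

Lemma 2.6 i) gives $\|x_n-z_n\|=O(n^{\beta-1})$. Hence $(x_n)$ is bounded. Subtracting consecutive steps, as in [15, Lemma 3.1], we get

$$\|x_{n+1}-x_n\|\le(1-(1-\varrho)\lambda_n)\|x_n-x_{n-1}\|+O(n^{-1-\gamma}),$$

and so $\|x_{n+1}-x_n\|=O(n^{\beta-\gamma-1})$. For $e_n=x_n-z_n$, the series in Lemma 2.6 ii) has terms $O(n^{2\beta-\gamma-2})$. It converges because $2\beta-\gamma<\beta+\gamma<1$. □

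**Theorem 3.2.** *Let $T,Q$ be Markov operators, let $T$ satisfy (1.3) with $\theta=1$, and let $Px=Qx+g$ with $g\perp Fix(T)$. Assume (1.4), (1.5) and (3.1). Then, for every $x_0\in\mathcal H$, the sequence (1.2) converges to $\bar x$ in norm and almost everywhere.*

*Proof.* By Lemma 3.1 it suffices to treat $(y_n)$. Abel means are convex combinations of Cesàro means. By Lemma 2.4, for $h\in\mathcal H$ we therefore have $|R_th|\le M_VE|h|$, and $R_{t_n}h\to E_Vh$ in norm and almost everywhere. Since $E_V=proj_S$,

$$(1-\varrho)\|y_n-\bar x\|\le\|R_{t_n}C\bar x-\bar x\|\to0.$$

For the pointwise statement we iterate maximal functions, as in Dunford's multiparameter ergodic theorem [9] (see also [11]). Put

$$y_n^0=0,\quad y_n^{k+1}=R_{t_n}Cy_n^k,\qquad h_0=M_VE|f|,\quad h_{k+1}=M_VEUh_k.$$

By (1.4) and Lemma 2.5,

$$|y_n^{k+1}-y_n^k|\le\varrho^kh_k,\qquad h_k^*\le\Gamma^{k+1}f^*.\tag{3.3}$$

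Each $h_k$ belongs to $\mathcal H$. Moreover, (2.1) gives

$$\int\sum_k\varrho^kh_k\,d\mu\le\frac1\varrho\int_0^1f^*(s)s^{-\varrho}\,ds<\infty.\tag{3.4}$$

Let $y^0=0$ and $y^{k+1}=E_VCy^k$. We claim that $y_n^k\to y^k$ almost everywhere for each $k$. Suppose this holds for some $k$. By (3.3), the functions $v_N=\sup_{n\ge N}|y_n^k-y^k|$ belong to $\mathcal H$, and they decrease to $0$. Then

$$\limsup_n|y_n^{k+1}-y^{k+1}|\le\lim_n\big(R_{t_n}Uv_N+|R_{t_n}Cy^k-E_VCy^k|\big)=E_VUv_N.$$

The right side decreases to $0$ almost everywhere, which proves the claim.

By (3.3) and (3.4), at almost every point the series $y_n=\sum_k(y_n^{k+1}-y_n^k)$ converges uniformly in $n$. Passing to the limit term by term gives $y_n\to\sum_k(y^{k+1}-y^k)=\bar x$. □

To show that (1.5) is necessary, we need the bound (3.3) to be essentially attained for many $k$ at once. Blackwell and Dubins [3] realized one application of Hardy's operator as a maximal conditional expectation. The difficulty here is that all the factors must use the same conditional expectation. We overcome it by letting successive factors read different digits of the time index.

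**Lemma 3.3.** *Let $\psi:\{1,\dots,N\}\to[0,\infty)$, $\varepsilon\in(0,1)$ and $c>0$ satisfy*

$$\frac1N\sum_{r\le\varepsilon N}\psi(r)(r/N)^{-\varrho}>c.$$

*There are a finite uniform probability space, a permutation operator $U$, a function $\tilde\psi$ distributed as $\psi$, and finitely many conditional expectations $E_w$ onto successively coarser partitions such that*

$$\max_w\sum_{k\ge0}\varrho^k(E_wU)^kE_w\tilde\psi>c$$

*outside a set of measure at most $3\varepsilon$.*

*Proof.* Put $\Gamma_N\psi(s)=s^{-1}\sum_{r\le s}\psi(r)$ and $\zeta=\sum_k\varrho^k\Gamma_N^{k+1}\psi$. The equation $\zeta=\Gamma_N(\psi+\varrho\zeta)$ gives

$$(1-\varrho/s)\,s\zeta(s)=(s-1)\zeta(s-1)+\psi(s).$$

Since $(1-\varrho/j)^{-1}\ge e^{\varrho/j}$, it follows that

$$\zeta(s)=\frac1s\sum_{r\le s}\psi(r)\prod_{j=r}^s(1-\varrho/j)^{-1}\ge s^{\varrho-1}\sum_{r\le s}\psi(r)r^{-\varrho}.$$

This exceeds $c$ for $\varepsilon N<s\le N$. Choose $K_0$ so that the first $K_0$ terms of $\zeta(s)$ already have sum greater than $c$ for all these $s$.

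Take integers $K\ge K_0/\varepsilon$ and $M\ge KN/\varepsilon$. Our space consists of the triples

$$(l,u,s)\in\{1,\dots,K\}\times\{1,\dots,M\}^K\times\{1,\dots,N\}.$$

Set $\tilde\psi(l,u,s)=\psi(s)$ and $Ux(l,u,s)=x(l-1,u,s)$, with $l$ read modulo $K$. The *diagonal* through $(l,u,s)$ consists of the points of the space of the form $(l,u+je_l,s+j)$, where $j\in\mathbb Z$ and $e_l$ is the $l$th unit vector. The diagonals partition the space.

Order the words $w\in\{1,\dots,M\}^K$ lexicographically. Call $(l,u,s)$ *active* at time $w$ if $(u_1,\dots,u_l)\le(w_1,\dots,w_l)$ lexicographically. The atoms defining $E_w$ are the inactive singletons and the nonempty active parts of the diagonals. The active set grows with $w$, so these partitions become coarser.

Suppose that all digits of $w$ are at least $N$ and that $(u_1,\dots,u_l)=(w_1,\dots,w_l)$. The atom containing $(l,u,s)$ is then

$$\{(l,u-je_l,s-j):0\le j<s\}.$$

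All its points still agree with $w$ in their first $l-1$ digits. Induction on $k$ therefore gives, for all such points $(l,u,s)$,

$$(E_wU)^kE_w\tilde\psi(l,u,s)=\Gamma_N^{k+1}\psi(s)\qquad(0\le k<l).$$

Outside a set of measure at most $3\varepsilon$, we have $l\ge K_0$, $s>\varepsilon N$ and $\min_ju_j\ge N$. At such a point, choose $w=u$. □

Let $\mathcal P$ denote the set of self-adjoint Markov operators, with the operator norm of $\mathcal H$.

**Theorem 3.4.** *Let $\phi\in L^2(0,1)$ be nonnegative and nonincreasing, with $\int_0^1\phi(s)s^{-\varrho}ds=\infty$. There are a standard probability space, a conditional expectation $T$ and a contraction $Cx=f+\varrho Ux$, where $f\ge0$, $f^*=\phi$ almost everywhere and $U$ is induced by an invertible measure-preserving transformation, with the following property.*

*Let $X_n:\mathcal P\to\mathcal H$ be any mappings that are continuous for convergence in measure. Suppose that, for every $P\in\mathcal P$, $X_n(P)$ converges in measure to the viscosity solution for $(T,P,C)$. Then, for some $P\in\mathcal P$,*

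$$\limsup_{n\to\infty}X_n(P)=+\infty\quad\text{almost everywhere}.$$

*In particular, this holds for (1.2) with any $x_0$ and any parameters satisfying (P1)–(P4).*

*Proof.* Put $N_0=2$. Choose $N_m$ inductively as a multiple of $2N_{m-1}$ so large that

$$\int_{2/N_m}^{1/N_{m-1}}\phi(s)s^{-\varrho}ds>m.$$

Define $\psi_m(r)=\phi(r/N_m)$ for $2\le r\le N_m/N_{m-1}$, and $\psi_m(r)=0$ for the other $r\le N_m$. Since the integrand is nonincreasing, Lemma 3.3 applies with $c=m$ and $\varepsilon=1/N_{m-1}\le2^{-m}$. Denote the resulting objects by $\Omega_m,U_m,\tilde\psi_m,E_{m,w}$. Let $\Omega=\prod_{m\ge1}\Omega_m$, and let $U$ act as $U_m$ in each coordinate $m$.

As $\phi$ is nonincreasing, for $c\ge0$ we have

$$\mu(\tilde\psi_m>c)\le\big|\{s\in(1/N_m,1/N_{m-1}]:\phi(s)>c\}\big|.$$

Summing over $m$ shows that $f_0=\sup_m\tilde\psi_m$ satisfies $f_0^*\le\phi$ almost everywhere. The space $\Omega$ is nonatomic, so Ryff's theorem [2, Chapter 2, Section 7] provides a measure-preserving map $\xi:\Omega\to(0,1)$ with $f_0=f_0^*\circ\xi$. Put $f=\phi\circ\xi$. Then $f\ge f_0$ and $f^*=\phi$ almost everywhere.

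For each pair $(m,w)$, consider the conditional expectation that integrates out the first $m-1$ coordinates, applies $E_{m,w}$ in coordinate $m$, and leaves the later coordinates unchanged. List these operators as $E_1,E_2,\dots$, in lexicographic order of $(m,w)$. Their ranges decrease. Set $T=E_1$.

The fixed point of $E_i\circ C$ is

$$z_i=\sum_{k\ge0}\varrho^k(E_iU)^kE_if.$$

If $i$ corresponds to $(m,w)$, positivity gives

$$z_i\ge\sum_k\varrho^k(E_{m,w}U_m)^kE_{m,w}\tilde\psi_m.$$

Lemma 3.3 and the Borel–Cantelli lemma now yield

$$\limsup_iz_i=+\infty\quad\text{almost everywhere}.\tag{3.5}$$

It remains to make the given method follow $(z_i)$. We choose numbers $c_i\in(0,2^{-i}]$ inductively and put

$$P_i=I-\sum_{j\le i}c_j(I-E_j)\in\mathcal P.$$

Since $\langle x-P_ix,x\rangle=\sum_{j\le i}c_j\|x-E_jx\|^2$, the set $Fix(P_i)$ is the range of $E_i$. By Remark 2.1, the viscosity solution for $(T,P_i,C)$ is $z_i$. Once $c_1,\dots,c_i$ are fixed, the two assumptions on $(X_n)$ give $n_i>n_{i-1}$ and $\delta_i\in(0,1)$ such that

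$$\mu\big(|X_{n_i}(P)-z_i|>1\big)<2^{-i}\quad\text{whenever }P\in\mathcal P,\ \|P-P_i\|\le\delta_i.$$

Take $c_{i+1}=2^{-i-1}\min_{j\le i}\delta_j$. Then $P=\lim P_i$ belongs to $\mathcal P$ and satisfies $\|P-P_i\|\le\delta_i$ for all $i$. The Borel–Cantelli lemma and (3.5) give the conclusion.

The iterates (1.2) are continuous in $P$ and converge in norm, so they are covered. □

**Corollary 3.5.** *Fix $\varrho\in(0,1)$ and consider all problems with Markov $T,P$ that satisfy (1.3) with $\theta=1$, and (1.4). If $\varrho<1/2$, the scheme (1.2) with parameters (3.1) converges almost everywhere to $\bar x$ on all of them. If $\varrho\ge1/2$, no method with iterates continuous in $P$ does so.*

*Proof.* For $\varrho<1/2$, (1.5) follows from the Cauchy–Schwarz inequality. For $\varrho\ge1/2$, apply Theorem 3.4 to $\phi(s)=s^{-1/2}/\log(e^2/s)$. □

We now remove the error bound. Let $Tx=x\circ\tau$ and $Px=x\circ\sigma$, where $\tau,\sigma$ are commuting invertible measure-preserving transformations. Take $C\equiv f$ and $x_0=f$, so that $x_n=K_nf$ for a Markov operator $K_n$.

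For $v\in\mathbb Z^2$, write $v\cdot\omega=\tau^{v_1-v_2}\sigma^{v_2}\omega$. Expanding (1.2) gives

$$K_nf(\omega)=\sum_{v\in\mathbb Z^2}\Pr(V_n=v)\,f(v\cdot\omega),\qquad V_n=(L_n,Y_n).\tag{3.6}$$

Here $L_n\in\{0,\dots,n\}$ has the distribution given by

$$\Pr(L_n\ge l)=\prod_{j=n-l}^{n-1}(1-\lambda_j).$$

Given $L_n=l$, the variable $Y_n$ is a sum of independent Bernoulli variables with parameters $\alpha_{n-l},\dots,\alpha_{n-1}$.

Thus $V_n$ lies near a ray of slope $\alpha_n$. The next lemma extracts a whole fan of such rays at a common scale, although (P3) allows $\lambda_n$ to oscillate widely.

**Lemma 3.6.** *Assume (P1)–(P4) for some $\theta>0$, and let $\varepsilon\in(0,1/3)$. There is $b>1$ with the following property. For all $\eta>0$ and $N$, there is an invertible linear map $\Phi$ of $\mathbb R^2$ with $\|\Phi e_1\|,\|\Phi e_2\|\le\eta$ such that, for every $m\in[-1,1]$, some $n\ge N$ satisfies*

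$$\Pr\big(\mathrm{dist}(\Phi V_n,\Sigma_m)\le\eta\big)\ge1-3\varepsilon.$$

*Proof.* Put $q=1+1/\theta$. Fix an integer $J$ with $e^{-J\varepsilon/2}\le\varepsilon$, and set $b=4J$. Given $\eta$, fix an integer $R\ge2$ with $52b^2/R^2\le\varepsilon\eta^2$.

*Step 1: times at which $L_n$ has a single scale.* The assumptions imply $\alpha_n\to0$, $\lambda_n\to0$ and $1/\alpha_{n+1}-1/\alpha_n=o(\lambda_n)$. Starting from a large $n_0\ge N$, choose $n_0<n_1<\cdots$ with

$$\varepsilon/2\le\sum_{n_{i-1}\le j<n_i}\lambda_j\le\varepsilon.$$

Put $a_i=\alpha_{n_i}$ and $d_i=n_i-n_{i-1}$. If $n_0$ is large enough, then

$$|1/\alpha_j-1/a_i|\le k\qquad(n_{i-k}\le j\le n_i).\tag{3.7}$$

In particular, $\alpha_j/a_i\to1$ uniformly on the $i$th block. Conditions (P1) and (P4) then give

$$a_id_i\to\infty,\qquad a_i^qd_i\to0.\tag{3.8}$$

Call $i\ge J$ *good* if $d_{i-k}\le2d_i$ for $0\le k<J$. We have $\Pr(L_{n_i}\ge d_i)\ge1-\varepsilon$ and $\Pr(L_{n_i}\ge n_i-n_{i-J})\le e^{-J\varepsilon/2}$. For good $i$, it follows that

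$$d_i\le L_{n_i}\le n_i-n_{i-J}\le2Jd_i\tag{3.9}$$

with probability at least $1-2\varepsilon$.

*Step 2: good slopes are dense.* All assertions below hold for sufficiently small $s>0$. By (3.8), $d_i\le s^{-q}$ whenever $s/2\le a_i\le3s$.

Let $y\in[1,2]$. The sequence $1/a_i$ tends to infinity with steps of size at most $1$. So there is $i'\ge1/(3s)$ with $|1/a_{i'}-1/(sy)|\le1$. By (3.7), every $i\in[i'-s^{-1/3},i']$ satisfies

$$|a_i/s-y|=O(s^{2/3})\le s^{1/2}.$$

One of these indices is good. Otherwise we could move backwards from $i'$ by steps smaller than $J$, doubling $d_i$ at least $\lfloor s^{-1/3}/J\rfloor$ times within this range. This would contradict $1\le d_i\le s^{-q}$.

*Step 3: a common scale.* Let $\mathcal G_k$ be the set of good $i$ with $s/2\le a_i\le3s$ and $2^k\le sd_i<2^{k+1}$. By (3.8), $\mathcal G_k$ is empty for $k<k(s)$, where $k(s)\to\infty$ as $s\to0$. Put $\delta_k=2^{-k/(2q)}$. If $\mathcal G_k\ne\emptyset$, then $1\le2^k\le s^{-q}$, and so

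$$\delta_k\ge\max\{s^{1/2},2^{-k/2}\}.\tag{3.10}$$

Let $Z_k$ be the closed $\delta_k$-neighborhood of $\{a_i/s:i\in\mathcal G_k\}$. By Step 2, the sets $Z_k$ cover $[1,2]$.

Subdivide $[1,2]$ repeatedly into $R$ equal parts. Suppose that, for every $k$, each resulting interval of length at least $R\delta_k$ has a child disjoint from $Z_k$. Then

$$1\le\sum_k|Z_k\cap[1,2]|\le\sum_{k\ge k(s)}(1-1/R)^{\lfloor\log_R(1/\delta_k)\rfloor}.$$

This is impossible for small $s$, since the right side is a tail of a fixed convergent series. Hence there are $k$ and an interval $[y_0-w,y_0+w]\subset[1,2]$, with $2w\ge R\delta_k$, all of whose $R$ children meet $Z_k$.

*Step 4: rescaling.* Define

$$\Phi(v)=2^{-k}\Big(sv_1,\ \frac{v_2-sy_0v_1}w\Big).$$

Since $w\ge2^{-k/2}$, both $\|\Phi e_1\|$ and $\|\Phi e_2\|$ are $O(2^{-k/2})$. They are therefore at most $\eta$.

Given $m\in[-1,1]$, choose $i\in\mathcal G_k$ with $|a_i/s-y_0-mw|\le2w/R+\delta_k$. For $n_{i-J}\le j\le n_i$, (3.7) and (3.10) give $\alpha_j\le4s$ and $|\alpha_j-a_i|/s\le12Js\le\delta_k$. Thus

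$$|\alpha_j/s-y_0-mw|\le6w/R.$$

Condition on a value of $L_{n_i}$ satisfying (3.9). The first coordinate $r=2^{-k}sL_{n_i}$ of $\Phi V_{n_i}$ lies in $[1,b]$. The second coordinate has mean within $6r/R$ of $rm$, and variance at most

$$\frac{4sL_{n_i}}{(2^kw)^2}=\frac{4r}{2^kw^2}\le\frac{16r}{R^2}.$$

Its mean square distance from $rm$ is therefore at most $52b^2/R^2\le\varepsilon\eta^2$. Chebyshev's inequality completes the proof, with $n=n_i$. □

In the last theorem, measurable sets modulo null sets carry the complete metric $\mu(F\triangle F')$.

**Theorem 3.7.** *Let $\tau,\sigma$ be commuting invertible measure-preserving transformations of a standard probability space such that $\mu\{\omega:\tau^i\sigma^j\omega=\omega\}=0$ for all $(i,j)\ne(0,0)$. Let $Tx=x\circ\tau$ and $Px=x\circ\sigma$, and assume (P1)–(P4) for some $\theta>0$. For a dense $G_\delta$ family of sets $F$, the sequence (1.2) with $C\equiv1_F$ and $x_0=1_F$ converges in norm to $\bar x$, but*

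$$\liminf_{n\to\infty}x_n=0,\qquad\limsup_{n\to\infty}x_n=1\qquad\text{almost everywhere}.$$

*Proof.* Norm convergence was noted at the beginning of this section. Fix $\varepsilon\in(0,1/3)$ and $N$, and take $b$ from Lemma 3.6. Apply Lemma 2.7 with $K=\varepsilon^{-1}\log(1/\varepsilon)$ to obtain $O,W,\eta$. Then take $\Phi$ from Lemma 3.6, with $\eta/5$ in place of $\eta$.

The cells $\Phi(v+[0,1)^2)$, $v\in\mathbb Z^2$, tile the plane and have diameter at most $2\eta/5$. Let $\mathcal A$ index the cells contained in $O$, and let $\mathcal B$ index those meeting $W$. Both sets are finite, and comparing areas gives $\#\mathcal B\ge K\,\#\mathcal A$.

Given $v\in\mathcal B$, choose $z\in W$ in its cell and the corresponding slope $m$ from Lemma 2.7. If $\mathrm{dist}(\Phi V_n,\Sigma_m)\le\eta/5$, then the cell of $v+V_n$ lies within $\eta$ of $z+\Sigma_m$, and so in $O$. Consequently,

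$$\text{for each }v\in\mathcal B\text{ there is }n\ge N\text{ with }\Pr(v+V_n\in\mathcal A)\ge1-3\varepsilon.\tag{3.11}$$

We transfer this configuration to $\Omega$. The action is free and the space is standard. So there is a finite partition of $\Omega$ such that, for $\omega$ outside a set of measure at most $\varepsilon$, the points $(-v)\cdot\omega$, $v\in\mathcal B$, lie in distinct atoms. Select each atom independently with probability $p=\varepsilon/\#\mathcal A$, and let $Z$ be the union of the selected atoms. Put

$$F_0=\bigcup_{v\in\mathcal A}v\cdot Z,\qquad F_1=\bigcup_{v\in\mathcal B}v\cdot Z.$$

The expected value of $\mu(F_0)$ is at most $\varepsilon$. That of $\mu(\Omega\setminus F_1)$ is at most $\varepsilon+e^{-p\#\mathcal B}\le2\varepsilon$. Fix $Z$ for which the sum of these two measures is at most $3\varepsilon$. By (3.6) and (3.11),

$$\mu(F_0)\le3\varepsilon,\qquad\mu(F_1)\ge1-3\varepsilon,\qquad\sup_{n\ge N}K_n1_{F_0}\ge1-3\varepsilon\ \text{ on }F_1.\tag{3.12}$$

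We finish with the category argument of del Junco and Rosenblatt [7]. Let

$$\mathcal O_N=\Big\{F:\mu\Big(\sup_{n\ge N}K_n1_F>1-\frac1N\Big)>1-\frac1N\Big\}.$$

This family is open, because the strict inequalities are witnessed by finitely many $n$ and each $K_n$ contracts $L^1$. It is dense, because (3.12) and positivity give $F\cup F_0\in\mathcal O_N$ for every $F$ once $3\varepsilon<1/N$.

By Baire's theorem, the sets $F$ such that both $F$ and its complement belong to $\bigcap_N\mathcal O_N$ form a dense $G_\delta$. For these sets, both $K_n1_F$ and $1-K_n1_F$ have upper limit $1$ almost everywhere. □

**Remark 3.1.** i) In Example 2.3, Theorem 3.7 gives sets $F$ of arbitrarily small measure for which $x_n$ converges in norm to the constant $\mu(F)$, yet returns arbitrarily close to $1$ at almost every point.

ii) This divergence is caused by the variation of $\alpha_n$. Suppose instead that $\alpha_n\equiv\alpha$ and $\lambda_n=(n+2)^{-\beta}$ with $0<\beta\le1$. Then $1/\lambda_n-1/\lambda_{n-1}\le1$, which makes $\Pr(L_n=l)$ nonincreasing in $l$. So $x_n$ is a convex combination of Cesàro means of $\alpha P+(1-\alpha)T$, in which the weight of each fixed mean tends to $0$. It converges almost everywhere by Lemma 2.4. Norm convergence to common fixed points with constant $C$ is studied more generally in [12].

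iii) For $\varrho<1/2$, Theorem 3.2 extends to all affine $T,P$ with Markov linear parts, provided that $S\ne\emptyset$ and (1.3) holds with $\theta=1$. Indeed, moving the origin to a point of $S$ gives the setting of Remark 2.1 and preserves (1.4), while (1.5) is automatic.

iv) Lemma 2.6 i) is a form of Chung's lemma [6]. The positive result uses the regularity of the powers (3.1), whereas both negative results hold for all parameters satisfying (P1)–(P4).

## 4 Conclusion

For Markov data satisfying the error bound and (1.4), and for admissible power parameters, the theorem of Maingé and Moudafi can be strengthened to almost everywhere convergence under (1.5). No weaker condition on the distribution of $C0$ suffices for any method continuous in $P$, so $1/2$ is the exact threshold for the contraction constant in $L^2$. Without the error bound, their scheme can diverge almost everywhere for bounded data and commuting mappings, whichever admissible parameters are used.
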